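# Accelerated Log-Concave Sampling from a Cold Start under a Modulus of Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sampling from $\pi\propto\exp(-f-\frac\alpha2\|\cdot\|^2)$ on $\mathbb R^d$, where $f$ is convex and its gradient has a prescribed, possibly discontinuous, modulus of continuity. For the modulus $\beta\delta+\varrho$, we give an algorithm that starts from an arbitrary point and makes $\tilde O(1+d^{1/4}\sqrt{\beta/\alpha}+\varrho/\sqrt\alpha)$ first-order queries, with polylogarithmic dependence on the accuracy in KL divergence. For smooth potentials of condition number $\kappa$ this is $\tilde O(\sqrt\kappa\,d^{1/4})$, a rate that previously required a warm start. For weakly smooth and composite potentials it is the square root of the complexity of the proximal sampler. The proof constructs a randomized reflection that almost never increases entropy and is nonexpansive on average, even far from equilibrium. This gives a Wasserstein bound at ballistic speed, which a recursive shift-reduction argument converts into a divergence bound.

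**Keywords:** Log-Concave Sampling, Acceleration, Modulus of Continuity, Shift Reduction, Differential Privacy

## 1. Introduction

Volume computation, Bayesian inference and private optimization all rely on samples from log-concave distributions. The simplest way to produce them is the Langevin algorithm
$$X_{t+1}=X_t-\eta\nabla f(X_t)+\sqrt{2\eta}\,\xi_t ,\tag{LA}$$
with independent standard Gaussians $\xi_t$. Bravo, Flores-Mella and Guzmán (2025) analyzed its projected version on a convex set of diameter $D$, assuming only that the gradient step has a modulus of continuity $\sqrt{\delta^2+h}$. This one hypothesis covers Lipschitz, weakly smooth and smooth convex potentials. Extending Altschuler and Talwar (2023), they proved that for suitable $\eta$ the chain reaches its own stationary distribution in $\tilde O(D^2/\eta)$ steps, from any initial point.

The quadratic dependence on the length scale $D$ comes from diffusive motion, and momentum should make it linear. However, the best accelerated bounds assume a *warm start*, meaning an initial law within bounded Rényi divergence of the target. The known ways of producing such a law can cost polynomially more than the accelerated phase itself.

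We show that no warm start is needed, for any modulus of continuity of the gradient. We confine the target by a quadratic term in place of a projection:
$$\pi\propto e^{-U},\qquad U(x)=f(x)+\tfrac\alpha2\|x\|^2 .\tag{1}$$
Thus $\alpha^{-1/2}$ plays the role of $D$. All errors are measured against $\pi$ itself.

### 1.1. Our Results

*Mixing from a cold start.* We assume that $f$ is convex and that
$$\|\nabla f(x)-\nabla f(x')\|\le\beta\|x-x'\|+\varrho\qquad(x,x'\in\mathbb R^d).\tag{M}$$
This includes the following cases.

- If $f$ is $\beta$-smooth, take $\varrho=0$.
- If $f$ is the sum of a $\beta$-smooth and an $L$-Lipschitz convex function, take $\varrho=2L$.
- If $f$ is $(p,M)$-weakly smooth, meaning that $\nabla f$ has modulus $M\delta^p$, take $\beta=M\delta_0^{p-1}$ and $\varrho=M\delta_0^p$ for any $\delta_0>0$.
- If $I-\eta\nabla f$ has modulus $\sqrt{\delta^2+h}$, take $\beta=2/\eta$ and $\varrho=\sqrt h/\eta$.

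**Theorem 1.1** (Abridged version of Theorem 4.3). *Under (M), there is an algorithm that starts from any point and outputs $X$ with $\mathrm{KL}(X\|\pi)\le\varepsilon$. Its expected number of queries is*
$$\tilde O\Big(1+d^{1/4}\sqrt{\beta/\alpha}+\varrho/\sqrt\alpha\Big).$$
*The accuracy and the initial point enter only through logarithms.*

Table 1 lists the main consequences. We know of no earlier cold-start bound of this order for smooth potentials, or for weakly smooth ones with $p>0$.

| Assumption on $f$ | Earlier bounds without a warm start | Theorem 1.1 |
|---|---|---|
| $\beta$-smooth | $\kappa d^{1/2}$; $\ \kappa^{2/3}d^{1/3}$; $\ \kappa^{7/6}d^{1/6}+\kappa^{1/2}d^{1/4}$ | $\kappa^{1/2}d^{1/4}$ |
| $(p,M)$-weakly smooth | $M^{\frac2{1+p}}d^{\frac p{1+p}}/\alpha$ | $M^{\frac1{1+p}}d^{\frac p{2(1+p)}}/\sqrt\alpha$ |
| $\beta$-smooth plus $L$-Lipschitz | $\kappa d^{1/2}+L^2/\alpha$ | $\kappa^{1/2}d^{1/4}+L/\sqrt\alpha$ |

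*Table 1. High-accuracy query bounds up to logarithms, with $\kappa=\beta/\alpha$. Sources are given in Section 1.2.*

The exponent of $\kappa$ cannot be improved at no cost in the dimension, since Gaussians already require $\tilde\Omega(\min\{\sqrt\kappa,d\})$ queries (Chewi et al., 2024). We do not claim that the exponent of $d$ is optimal. The logarithmic factors are not optimized, and hard constraints are not treated.

*A nonexpansive reflection.* The main technical result is Theorem 3.6. Our sampler moves under a reference gradient $\nabla f(\tilde x)$ and corrects the error by kicks along $\nabla f(x)-\nabla f(\tilde x)$. Far from equilibrium, these corrections can put a *negative* weight on $\nabla f(\tilde x)$, and convexity gives no control over such a term. Two devices deal with it. We cap the negative weight in a way that does not create entropy. We also draw $\tilde x$ so that its law is dominated by the occupation law of the trajectory, where the weights are positive.

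*Recursive shift reduction.* The reflection only gives a Wasserstein bound. As in privacy amplification by iteration, Gaussian noise turns this into a divergence bound. Removing the noise is a sampling problem of the same form with a larger $\alpha$, which we solve recursively.

*Privacy curve.* Theorem 1.1 gives an accelerated implementation of the regularized exponential mechanism. Its privacy curve does not depend on the regularity of the gradients (Corollary 5.1).

### 1.2. Related Work

The proximal sampler is due to Lee, Shen and Tian (2021). Gopi, Lee and Liu (2022) implemented it with $\tilde O(L^2/\alpha)$ queries for Lipschitz potentials. Fan, Yuan and Chen (2023) obtained the bound $\kappa d^{1/2}$ and the earlier bounds in the last two rows of Table 1. Our rejection step is of the type used in these works.

The closest work to ours is Chen, Chewi, Lu and Zhang (2026a). Their proximal bouncy particle sampler needs $\tilde O(\sqrt\kappa d^{1/4})$ queries for smooth potentials from a warm start. We take from it the outline of one step: reflect the auxiliary point, then run half a period of a harmonic motion with a reference gradient and random corrections. Their companion paper (2026b) produces a warm start in $\tilde O(\kappa^{7/6}d^{1/6})$ queries. Yuan, Guo and Chen (2026) also reach $\tilde O(\sqrt\kappa d^{1/4})$ from a warm start, and the warm-up dominates their cold-start bound. Chen, Chewi, Rakhlin and Zhang (2026) obtain $\tilde O(\kappa^{2/3}d^{1/3})$ by exact simulation of diffusions. For bounded condition number and unrestricted computation, OpenAI (2026) achieves subpolynomial dependence on $d$, which is better than our bound in that regime.

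In continuous time, Lu (2026) proved accelerated entropy decay for underdamped Langevin dynamics. Mitra et al. (2026) and Monmarché and Wang (2026) did so for randomized Hamiltonian Monte Carlo. Proposition 4.2 uses Lu's idea of pairing the velocity with an optimal transport displacement. Lu and Luo (2026) show that the bouncy particle sampler does slow down when the initial Rényi divergence is large. Small velocity jumps that preserve a Gibbs measure were studied by Monmarché, Rousset and Zitt (2023). Shift reduction is due to Feldman et al. (2018).

### 1.3. Organization of the Paper

Section 2 collects the tools and fixes a normalization. Section 3 constructs and analyzes the reflection. Section 4 proves the mixing bound, and Section 5 treats privacy.

## 2. Preliminaries

### 2.1. Convex Functions and Moduli of Continuity

We write $\nabla f$ for a fixed Borel selection of the subdifferential. A query at $x$ returns $f(x)$ and $\nabla f(x)$. Let $x^*$ be the minimizer of $U$ and $U^*=U(x^*)$.

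**Lemma 2.1.** *If a convex function $F$ satisfies (M), then $\|\nabla F(x)\|\le\varrho+\sqrt{2\beta(F(x)-\inf F)}$.*

*Proof.* Moving a distance $t$ against $\nabla F(x)$ gives $\inf F\le F(x)-t(\|\nabla F(x)\|-\varrho)+\beta t^2/2$. Optimize over $t\ge0$. ∎

**Lemma 2.2.** *If $\alpha,\beta,\varrho\le1$, a point $x_0$ with $U(x_0)\le U^*+d$ can be found in $O\big(\alpha^{-1/2}\log(2+(d+\|\nabla U(0)\|)/\alpha)\big)$ queries.*

*Proof.* We have $\|x^*\|\le\|\nabla U(0)\|/\alpha$ and $U(0)-U^*\le V_0:=\|\nabla U(0)\|^2/(2\alpha)$. Under (M), the multistage accelerated method of Ghadimi and Lan (2013) reaches accuracy $\epsilon$ in
$$O\big(\sqrt{1+\beta/\alpha}\,\log(2+V_0/\epsilon)+\varrho^2/(\alpha\epsilon)\big)$$
queries. With $\epsilon=d$, this suffices when $d\ge\alpha^{-1/2}$. Otherwise use the center of gravity method on the ball containing $x^*$. It reaches relative accuracy $\epsilon$ in $O(d\log(1/\epsilon))$ queries (Nemirovski and Yudin, 1983). ∎

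### 2.2. Information Theory and Probability Divergences

Let $\gamma=\mathcal N(0,I_d)$ and let $W_2$ be the quadratic Wasserstein distance. We use freely Pinsker's inequality, the chain rule, convexity and data processing for KL, and the variational inequality
$$\mathbb E_\mu\psi\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^\psi.\tag{2}$$
We also need the following standard facts (see Bakry, Gentil and Ledoux, 2014, and Ledoux, 2001).

1. A $1$-strongly log-concave $\nu$ satisfies the Talagrand, log-Sobolev and Poincaré inequalities:
$$W_2^2(\mu,\nu)\le2\,\mathrm{KL}(\mu\|\nu)\le\mathbb E_\mu\big\|\nabla\log\tfrac{d\mu}{d\nu}\big\|^2,\qquad \mathrm{Var}_\nu\psi\le\mathbb E_\nu\|\nabla\psi\|^2.$$
2. (Maurey–Pisier) $\mathbb E_\gamma e^{\psi-\mathbb E_\gamma\psi}\le\mathbb E_\gamma e^{2\|\nabla\psi\|^2}$.
3. The kernel $P_r(u,\cdot)=\mathcal N(ru,(1-r^2)I)$ is reversible for $\gamma$, and $\mathrm{KL}(\mu P_r\|\gamma)\le r^2\,\mathrm{KL}(\mu\|\gamma)$.
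4. (Prékopa) Marginals of log-concave functions are log-concave.

Joint convexity of KL gives the following form of shift reduction.

**Lemma 2.3.** $\mathrm{KL}\big(\mu*\mathcal N(0,\sigma^2I)\,\|\,\nu*\mathcal N(0,\sigma^2I)\big)\le W_2^2(\mu,\nu)/(2\sigma^2)$.

### 2.3. Normalization and Negligible Terms

Translations preserve the form (1) and condition (M), so we take the initial point to be $0$. Fix $\varepsilon\in(0,1)$ and put
$$\mathsf N=1+d^{1/4}\sqrt{\tfrac\beta\alpha}+\tfrac{\varrho}{\sqrt\alpha},\qquad \Delta=\tfrac{\|\nabla U(0)\|^2}{\alpha},\qquad b=\Big\lceil C_0\log\tfrac{2d\,\mathsf N(1+\Delta)}{\varepsilon}\Big\rceil .\tag{3}$$
The letters $c,C$ denote universal constants that may change from line to line. They do not depend on the large universal constant $C_0$, which is chosen last.

Both $\mathsf N$ and $\Delta$ are invariant under rescaling of space. Rescale so that $\alpha^{-1/2}=b^J$ is the smallest power of $b$ that is at least $b^4\mathsf N$. Then $J\le b$, $\ \alpha^{-1/2}\le b^5\mathsf N$, and
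$$\varrho\le a,\qquad\beta R\le a,\qquad\text{where } a=b^{-4},\quad R=b^2\sqrt d.\tag{4}$$
We assume this through Section 4.2. The recursion will change only $\alpha$, to larger values that are at most $1$.

The symbol $\mathfrak n$ denotes any *negligible* quantity, meaning one bounded by $Ce^{-cb}$. Because $C_0$ is large, $\mathfrak n$ absorbs fixed powers of $b$, $d$ and $1/\alpha$.

For measures, write $\mu\preceq\mu'$ if $\mu(A)\le\mu'(A)+\mathfrak n$ for every Borel set $A$. By Cauchy–Schwarz, this implies
$$\textstyle\int\psi\,d\mu\le\int\psi\,d\mu'+\mathfrak n\,\|\psi\|_{L^2(\mu)}\qquad(\psi\ge0).\tag{5}$$
The log-likelihood ratio of two Gaussians with equal covariance is Gaussian, and hence
$$\mathcal N(m',\sigma^2I)\preceq2\,\mathcal N(m,\sigma^2I)\qquad\text{if }\|m-m'\|\le\sigma/b.\tag{6}$$

## 3. Reflections under a Modulus of Continuity

For $y\in\mathbb R^d$, define the probability measure
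$$\nu_y(dx)=\exp\big(V(y)-f(x)-\tfrac12\|x-y\|^2\big)\,dx,$$
where $V(y)$ normalizes it. The measure $\nu_y$ is $1$-strongly log-concave with mean $y-\nabla V(y)$, and $V$ is convex by Prékopa's theorem. In this section we build a kernel that nearly preserves $\nu_y$ and acts like a reflection through its center.

### 3.1. The Local Problem

Let $\hat y$ be the result of $b$ iterations of $z\mapsto y-\nabla f(z)$, started at $y$. Call $y$ *admissible* if $\|\hat y+\nabla f(\hat y)-y\|\le2a$. The successive residuals satisfy $e_{k+1}\le\beta e_k+\varrho$, so $y$ is admissible whenever $\|\nabla f(y)\|\le e^b$.

For the rest of the section, fix an admissible $y$, write $\nu=\nu_y$, and identify $x$ with $u=x-\hat y$. Then $\nu\propto e^{-g}\gamma$, where
$$g(u)=f(\hat y+u)+\langle\hat y-y,u\rangle .$$
Call a locally Lipschitz function $\psi$ *flat* if $\|\nabla\psi(u)\|\le Ca(1+\|u\|/R)$. By (4), $g$ is flat.

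**Lemma 3.1.** *Let $\psi$ be flat and $\bar\psi=\psi-\mathbb E_\gamma\psi$. Then $\mathbb E_\gamma e^{t\bar\psi}\le e^{Ca^2t^2}$ for $|t|\le\sqrt b/a$, and $\gamma(|\bar\psi|>b^{-3})\le\mathfrak n$.*

*For $0\le t\le b^2$, the density of $\nu^t\propto e^{-tg}\gamma$ with respect to $\gamma$ has $L^2(\gamma)$ norm at most $2$, and lies within $C/b$ of $1$ outside a negligible set. In particular, $\gamma\preceq2\nu^t$ and $\nu^t\preceq2\gamma$.*

*Proof.* The Maurey–Pisier inequality bounds $\mathbb E_\gamma e^{t\bar\psi}$ by $e^{Ca^2t^2}\,\mathbb E_\gamma e^{Ca^2t^2\|u\|^2/R^2}$. This is at most $e^{C'a^2t^2}$, since $a^2t^2\le b$ and $R^2=b^4d$. Markov's inequality with $t=\pm\sqrt b/a$ bounds the tail by $2e^{Cb-b^{3/2}}$. The remaining claims follow by taking $\psi=g$. ∎

Define $\mathrm{Sample}_y$ as follows. Draw independent $u,u'\sim\gamma$, return $\hat y+u$ with probability $\min\{1,\frac12e^{g(u')-g(u)}\}$, and otherwise repeat.

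**Lemma 3.2.** *$\mathrm{Sample}_y$ makes $O(1)$ trials in expectation, and its output has density at most $1+\mathfrak n$ with respect to $\nu_y$.*

*Proof.* Without the minimum, the accepted mass would be exactly proportional to $\nu$, with total $\frac12\mathbb E_\gamma e^g\,\mathbb E_\gamma e^{-g}\ge\frac12$. By Lemma 3.1 and Cauchy–Schwarz, the minimum removes negligible mass. ∎

### 3.2. The Flip Kernel

We use the smooth cutoff
$$\phi(s)=s-\chi(s),\qquad\chi(s)=\log(1+e^{s-b})-\log(1+e^{-s-b}).$$
Both $\phi$ and $\chi$ are odd and increasing, and $|\phi|\le b$. Since $\pi$ denotes the target, we write $\varpi=3.14\ldots$ for the half period of the sine.

The kernel $\mathrm{Flip}_y$ takes an input $u$ with $\|u\|\le6b\sqrt d$ and proceeds as follows.

1. Draw $w\sim\gamma$ and set $u_1=(u+w)/\sqrt2$ and $u_2=(u-w)/\sqrt2$. From now on, $u$ denotes the current value of $(u_1+u_2)/\sqrt2$.
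2. For $i=1,2$, perform a *half-turn* of $u_i$, with $u_{3-i}$ frozen:
   - Draw fresh $r\sim\mathrm{Unif}[\frac14,\frac12]$ and $\zeta,q\sim\gamma$. Set
   $$\tilde u=(-1)^{i-1}\sqrt2\,r\,u_{3-i}+\sqrt{1-2r^2}\,\zeta,\qquad G_0=\nabla g(\tilde u)/\sqrt2 .$$
   - For time $\varpi$, follow the flow $\dot u_i=q$, $\ \dot q=-u_i-G_0$. Along it, write
   $$G=\nabla g(u)/\sqrt2-G_0,\qquad\theta=\|G\|,\qquad s=\langle G,q\rangle/\theta,\qquad\tau=\theta\phi(s)\,\mathbf 1_{\{\theta\le b^{-2}\}},$$
   with $s=0$ if $G=0$.
   - At each point of a Poisson process of rate $2$, query $G$ and draw $\omega\sim\mathrm{Exp}(1)$. With probability $(1+\tau)/2$, replace $q$ by $q-\omega G$.
3. Return $u$.

The flow is an explicit rotation, so given $\hat y$ the kernel makes $O(1)$ queries in expectation. Kicks occur at rate $1+\tau$, and $|\tau|\le1/b$.

**Lemma 3.3.** *The largest norm of any vector in a run has fourth moment at most $CR^4$. Outside a negligible event, $\|G_0\|,\|G\|\le Ca$ throughout, and $\|u_1(\varpi)+u_1(0)\|\le Cab$.*

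*Proof.* Let $\Omega$ be the sum of all the variables $\omega$, so that $\mathbb Ee^{\Omega/2}\le C$. Let $Z$ be the sum of the norms of the input and of all the Gaussians. The quantity
$$1+\|G_0\|+\|u_{3-i}\|+\|(u_i+G_0,q)\|$$
is constant along the flow. By flatness, a kick multiplies it by at most $1+Ca\omega$. All norms are therefore at most $C(1+Z)e^{Ca\Omega}$, which gives the moment bound.

Outside a negligible event, $\Omega\le b$ and $Z\le Cb\sqrt d$. All norms are then at most $R$, so $\|G_0\|,\|G\|\le Ca$. The last claim follows from
$$u_i(t)=u_i(0)\cos t+q(0)\sin t-(1-\cos t)G_0-\sum_{t_k\le t}\sin(t-t_k)\,\omega_kG(t_k),\tag{7}$$
where the sum runs over the kicks. ∎

Now let the input have a law $\mu$ supported in $\{\|u\|\le6b\sqrt d\}$, with
$$\mathcal K:=\mathrm{KL}(\mu\|\nu)<\infty.$$
Let $\mu^+$ be the law of the output and $\bar\mu=\frac12(\mu+\mu^+)$.

Independently of the run, choose one of the two half-turns uniformly, and a time $t$ with density $\frac12\sin t$ on $[0,\varpi]$. Let $X=\hat y+u$, $\ \tilde X=\hat y+\tilde u$ and $\tau$ be the values at that instant. Denote the laws of $X$ and $\tilde X$ by $\mathsf m$ and $\tilde{\mathsf m}$. Taking expectations in (7) at $t=\varpi$ and summing over $i$ gives
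$$\operatorname{mean}(\bar\mu)=y-\mathbb E\big[\nabla f(X)+\tau\,(\nabla f(X)-\nabla f(\tilde X))\big].\tag{8}$$

### 3.3. Entropy along the Flip

Let $z=(u_1,u_2,r,\zeta,q)$ be the full state. Let $\hat\nu$ be the probability measure whose density is proportional to $e^{-\mathcal H}$, where $r\in[\frac14,\frac12]$ and
$$\mathcal H(z)=g(u)+\tfrac12\big(\|u_1\|^2+\|u_2\|^2+\|\zeta\|^2+\|q\|^2\big).$$
Under $\hat\nu$, the variable $u$ has law $\nu$. Formally, the kick rate $1+\theta s$ preserves $\hat\nu$. We show that replacing $s$ by $\phi(s)$ is harmless however large $\mathcal K$ is.

**Lemma 3.4.** *At every instant of either half-turn, $\mathrm{KL}(z\|\hat\nu)\le\mathcal K+\mathfrak n$. Consequently $\mu^+$, $\bar\mu$ and $\mathsf m$ have KL divergence at most $\mathcal K+\mathfrak n$ from $\nu$.*

*Proof.* The divergence equals $\mathcal K$ initially, and redrawing $(r,\zeta,q)$ cannot increase it. It therefore suffices to study one half-turn. We use the standard comparison of a path with its time reversal (Seifert, 2005).

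Let $A'=\phi$. At states with $\theta>b^{-2}$, read $\phi=A=0$ and $\chi(s)=s$. A kick changes $s$ into $s'=s-\theta\omega$. For fixed $s'$, the function
$$\omega\mapsto\big(1+\theta\phi(s'+\theta\omega)\big)\,e^{-\omega+A(s')-A(s'+\theta\omega)}\tag{9}$$
is a probability density on $(0,\infty)$, because it is minus the derivative of its exponential factor.

For fixed kick times and sizes $\omega_k$, the map $z_0\mapsto z_t$ is a composition of rotations and shears, so it preserves Lebesgue measure. Let $p_t$ be the density of $z_t$. Define a second law on paths as follows. Start from $p_t$, run the flow backward, and at rate $1$ add $\omega G$ to $q$, with $\omega$ drawn from (9). The log-likelihood ratio of the true path law to this one is
$$\log p_0(z_0)-\log p_t(z_t)-\int_0^t\theta\phi(s)+\sum_{\text{kicks}}\big(A(s)-A(s')\big).$$
Its expectation is nonnegative. The last two terms and $\mathcal H(z_t)$ are integrable by Lemma 3.3.

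Between kicks, $\dot{\mathcal H}=\langle G,q\rangle=\theta s$ at almost every time. A kick changes $\mathcal H$ by $(s'^2-s^2)/2$. With $\Psi(s)=s^2/2-A(s)$, we obtain
$$\mathrm{KL}(z_t\|\hat\nu)-\mathrm{KL}(z_0\|\hat\nu)\le\mathbb E\int_0^t\Big(\theta\chi(s)-(1+\theta\phi(s))\,\mathbb E_\omega[\Psi(s)-\Psi(s-\theta\omega)]\Big).$$
Integration by parts gives $\mathbb E_\omega[F(s)-F(s-\theta\omega)]=\theta\,\mathbb E_\omega F'(s-\theta\omega)$. Applying this to $F=\Psi$ and then to $F=\chi$, the integrand becomes
$$\theta^2\Big((1+\theta\phi(s))\,\mathbb E_\omega\chi'(s-\theta\omega)-\phi(s)\chi(s)\Big).\tag{10}$$

If $\theta>b^{-2}$, then (10) equals $\theta^2$, and Lemma 3.3 makes its total contribution negligible.

Suppose that $\theta\le b^{-2}$. The function $\chi'$ is a sum of two logistic functions, so $|\chi''|\le\chi'$. It follows that
$$\mathbb E_\omega\chi'(s-\theta\omega)\le\frac{\chi'(s)}{1-\theta},\qquad|\chi(s)|\ge(1-e^{-|s|})\chi'(s).$$
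The bracket in (10) is thus at most $2\chi'(s)-\phi(s)\chi(s)$. For $|s|\ge3$ this is negative, since $|\phi(s)|\ge2.9$. For $|s|\le3$ it is at most $4e^{3-b}$. ∎

### 3.4. Domination of the Reference Point

We split $u$ into two halves so that the next lemma holds. The frozen half retains the information needed to place $\tilde u$ on the trajectory.

**Lemma 3.5.** *We have $\tilde{\mathsf m}\preceq C\mathsf m$. If $\mathcal K\le a^2$, then also $\gamma\preceq Cb\,\mathsf m$.*

*Proof.* In this proof $u$ denotes the input. In the first half-turn,
$$\tilde u=ru-rw+\sqrt{1-2r^2}\,\zeta,$$
which given $r$ has law $\mu P_r$. In the second, $\tilde u$ equals $ru+rw+\sqrt{1-2r^2}\,\zeta$ plus a shift that does not depend on $\zeta$. By Lemma 3.3, this shift has norm at most $Cab$ outside a negligible event. Applying (6) to $\zeta$ gives
$$\tilde{\mathsf m}\preceq8\int_{1/4}^{1/2}\mu P_r\,dr.\tag{11}$$

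With probability $e^{-2\varpi}$, independently of the Gaussians, the first half-turn has no Poisson point. In that case put $r'=(1+\cos t)/2$. By (7), the position at time $t$ is
$$r'u-(1-r')w+\sqrt{2r'(1-r')}\,q(0)-\sqrt2(1-r')G_0 .$$
The first three terms have law $\mu P_{r'}$. The last one is independent of $q(0)$ and has norm at most $Ca$ outside a negligible event. For $r'\in[\frac1b,\frac12]$ we can therefore apply (6) to $q(0)$. Since $r'$ is uniform on $[0,1]$ when $t$ has density $\frac12\sin t$,
$$\int_{1/b}^{1/2}\mu P_r\,dr\preceq C\mathsf m .\tag{12}$$
Together, (11) and (12) prove the first claim.

If $\mathcal K\le a^2$, Pinsker's inequality and Lemma 3.1 give $\|\mu-\gamma\|_{\rm TV}\le\frac14$. The set $S=\{d\mu/d\gamma\ge\frac12\}$ then has $\gamma(S)\ge\frac12$. Let $E=\{P_r\mathbf 1_S<\frac14\}$. If $\gamma(E)>0$, the measure $\gamma(\cdot\mid E)P_r$ gives mass less than $\frac14$ to $S$. Pinsker's inequality and fact 3 of Section 2.2 yield
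$$\tfrac18\le r^2\log\big(1/\gamma(E)\big).$$
So $\gamma(E)\le\mathfrak n$ for $r\le2/b$. Outside $E$, the density of $\mu P_r$ with respect to $\gamma$ is at least $\frac18$. Hence $\gamma\preceq8\mu P_r$. Integrate over $r\in[\frac1b,\frac2b]$ and use (12). ∎

### 3.5. Nonexpansiveness

We can now prove the main estimate. It holds at every distance $\|y-y'\|$ and for every finite $\mathcal K$, which is what permits a cold start. The jump $\varrho$ of the modulus leaves only a negligible additive error.

**Theorem 3.6.** *For every $y'\in\mathbb R^d$,*
$$W_2^2(\bar\mu,\nu_{y'})\le(1+\mathfrak n)\|y-y'\|^2+C\mathcal K+\mathfrak n .$$

*Proof.* Let $\Theta=y-y'$, and write $\mathfrak n_\Theta$ for $\mathfrak n(1+\|\Theta\|^2)$. Define
$$B(x)=f(x-\Theta)-f(x)+\langle\nabla f(x),\Theta\rangle,\qquad\ell(x)=f(x)-f(x-\Theta)-\ell_0,$$
where the constant $\ell_0$ makes $\mathbb E_\nu\ell=0$. Then
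$$\langle\nabla f,\Theta\rangle=\ell_0+\ell+B,\qquad0\le B\le1+\|\Theta\|^2,$$
and $\ell$ is $(1+\|\Theta\|)$-Lipschitz.

Let $\nu'$ be the translate of $\nu_{y'}$ by $\Theta$. It satisfies $\nu'=e^{\ell-\Lambda}\nu$, where $\Lambda=\log\mathbb E_\nu e^\ell=\mathrm{KL}(\nu\|\nu')$. Finally, put $\Upsilon(t)=\min\{t^2,|t|\}$ and
$$\mathcal B=\mathbb EB(X),\qquad\mathcal Q=\Lambda+|\mathbb E\ell(X)|+\mathbb E\Upsilon(\ell(X)).$$

*Step 1: reduction to a bound on $\mathcal Q$.* Expanding the square gives
$$W_2^2(\bar\mu,\nu_{y'})=\|\Theta\|^2+2\langle\Theta,\operatorname{mean}\bar\mu-\operatorname{mean}\nu'\rangle+W_2^2(\bar\mu,\nu').$$
By the triangle inequality through $\nu$, Talagrand's inequality and Lemma 3.4, the last term is at most $4\mathcal K+4\Lambda+\mathfrak n$.

The mean of $\nu'$ is $y-\nabla V(y')$. Convexity of $V$ gives $\langle\nabla V(y'),\Theta\rangle\le V(y)-V(y')=\ell_0+\Lambda$. By (8), the inner product above is therefore at most
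$$\Lambda-\mathbb E\ell(X)-\mathbb E\big[\tau(\ell(X)-\ell(\tilde X))\big]-\big(1-\tfrac1b\big)\mathcal B+\tfrac1b\,\mathbb EB(\tilde X).$$
Lemma 3.5 gives $\mathbb EB(\tilde X)\le C\mathcal B+\mathfrak n_\Theta$. Hence the last two terms sum to at most $-\mathcal B/2+\mathfrak n_\Theta$.

In the third term, replace $\tau$ by its conditional mean $\bar\tau$ given the chosen instant and $(u_1,u_2,r,\zeta)$. Since $\phi$ is odd, $\bar\tau$ would vanish if the conditional law of $q$ were $\gamma$. Pinsker's inequality, the chain rule and Lemma 3.4 thus give $\mathbb E\bar\tau^2\le2\mathcal K+\mathfrak n$. As $|\bar\tau|\le1$, we have $|\bar\tau t|\le\bar\tau^2+\Upsilon(t)$ for every $t$. Lemma 3.5 and (5) give $\mathbb E\Upsilon(\ell(\tilde X))\le C\,\mathbb E\Upsilon(\ell(X))+\mathfrak n_\Theta$. Altogether,
$$W_2^2(\bar\mu,\nu_{y'})\le\|\Theta\|^2-\mathcal B+C(\mathcal K+\mathcal Q)+\mathfrak n_\Theta .$$
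It remains to prove that
$$\mathcal Q\le C(\mathcal K+\mathcal B/b)+\mathfrak n_\Theta .\tag{13}$$

*Step 2: the case $\varrho^2\le\mathcal K+\mathcal B/b$.* Write $\nabla\ell(x)=\nabla f(x)-\nabla f(x-\Theta)$. This field satisfies (M) with constants $2\beta$ and $2\varrho$. Lemma 2.1, applied to $f-\langle\nabla f(x),\cdot\rangle$ at the point $x-\Theta$, gives
$$\|\nabla\ell\|^2\le4\beta B+2\varrho^2.$$
Couple $X$ with $X^*\sim\nu$ so that $\mathbb E\|X-X^*\|^2\le2\mathcal K+\mathfrak n$. Then
$$I:=\mathbb E_\nu\|\nabla\ell\|^2\le C(\beta\mathcal B+\mathcal K+\varrho^2)+\mathfrak n.\tag{14}$$
The log-Sobolev inequality for $\nu'$ gives $\Lambda\le I/2$, and the Poincaré inequality for $\nu$ gives $\mathbb E_\nu\ell^2\le I$. Moreover,
$$|\ell(X)-\ell(X^*)|\le\big(\|\nabla\ell(X^*)\|+2\varrho\big)\|X-X^*\|+\beta\|X-X^*\|^2 .$$
Since $\Upsilon$ is $2$-Lipschitz, we get $\mathcal Q\le C(I+\mathcal K+\varrho^2)+\mathfrak n$. As $\beta\le1/b$, this proves (13) in the present case, which includes all smooth potentials.

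*Step 3: the case $\varrho^2>\mathcal K+\mathcal B/b$.* Now $\mathcal K\le a^2$. Inequality (14) did not use the assumption of Step 2, and it gives $I\le Ca^2$. Hence $\|\nabla\ell\|\le Ca$ at some point with $\|u\|\le R$, and so $\ell$ is flat.

By Lemma 3.1, $|\ell|\le1$ outside a negligible set, and $\mathbb E_\nu e^{2|\ell|}\le C$. Writing $\sigma^2=\mathbb E_\nu\ell^2$, we obtain
$$\mathbb E_\nu e^{\pm\ell}\le1+\sigma^2+\mathfrak n,\qquad\mathbb E_\nu e^{\Upsilon(\ell)}\le1+2\sigma^2+\mathfrak n.$$
By (2) and Lemma 3.4, $\mathcal Q\le C(\mathcal K+\sigma^2)+\mathfrak n$.

To bound $\sigma^2$, we use Prékopa's theorem at the inverse temperature $t=b^2$. The function $k\mapsto\log\int e^{-tg(u-k\Theta)}\gamma(du)$ is concave, so its increment over $[0,1]$ is at most its derivative at $0$. This says
$$\log\mathbb E_{\nu^t}e^{Y}\le t\,\mathbb E_{\nu^t}B,\qquad\text{where }Y=t(\ell-\mathbb E_{\nu^t}\ell).$$
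By Lemma 3.1, $|Y|\le C/b$ outside a negligible set, and $Y$ has bounded fourth moment. We have $e^Y\ge1+Y$ everywhere and $e^Y\ge1+Y+Y^2/3$ when $|Y|\le1$. The left side is therefore at least $\frac16t^2\,\mathrm{Var}_{\nu^t}\ell-\mathfrak n$.

Lemmas 3.1 and 3.5 give $\nu\preceq4\nu^t$ and $\nu^t\preceq Cb\,\mathsf m$. Consequently
$$\sigma^2\le4\,\mathrm{Var}_{\nu^t}\ell+\mathfrak n\le\frac{24}{t}\,\mathbb E_{\nu^t}B+\mathfrak n\le\frac{C\mathcal B}{b}+\mathfrak n_\Theta .$$
This proves (13). ∎

## 4. Mixing Time Bounds

### 4.1. Ballistic Convergence in Wasserstein Distance

In this subsection $\alpha<1$ and $U(0)\le U^*+d$. The second condition can be arranged by Lemma 2.2 and a translation. By Lemma 2.1, it implies $\|\nabla U(0)\|\le3\sqrt d$.

Let $\lambda=1-\alpha$, and let $\mathsf P$ be the law of $(x,\lambda x+\sqrt\lambda v)$ when $(x,v)\sim\pi\otimes\gamma$. Completing the square shows that under $\mathsf P$, the first coordinate has law $\nu_y$ given that the second equals $y$. Denote the second marginal by $\pi^Y$.

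Define the energy
$$\mathcal E(x,v)=U(x)-U(0)+\tfrac12\|v\|^2.$$
Convexity gives $\frac12(U(x)-U^*)\ge U(\frac{x+x^*}2)-U^*$, and hence
$$\mathbb E_\pi e^{(U-U^*)/2}\le2^d,\qquad\mathbb E_{\pi\otimes\gamma}\,e^{\mathcal E/2}\le e^{2d}.\tag{15}$$
Let $\gamma_0$ be $\gamma$ conditioned on the ball of radius $2\sqrt d$. On this ball $U-U^*\le Cd$, while $\int e^{-(U-U^*)}\le(2\varpi/\alpha)^{d/2}$. So $\gamma_0\otimes\gamma_0$ is supported in $\{\mathcal E\le Cd\}$, and
$$\mathrm{KL}(\gamma_0\otimes\gamma_0\,\|\,\pi\otimes\gamma)\le bd.\tag{16}$$
The kernel $\mathrm{Reset}$ replaces $(x,v)$ by a sample from $\gamma_0\otimes\gamma_0$ if $\mathcal E(x,v)>b^2d$, and otherwise does nothing.

**Lemma 4.1.** *$\mathrm{Reset}$ lowers the KL divergence from $\pi\otimes\gamma$ by at least $\frac14\mathbb E[\mathcal E\mathbf 1_{\{\mathcal E>b^2d\}}]-\mathfrak n$. After it, $y=\lambda x+\sqrt\lambda v$ is admissible and $\|x-\hat y\|\le6b\sqrt d$.*

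*Proof.* Split the input law as $(1-k)\mu_{\rm in}+k\mu_{\rm out}$, where $\mu_{\rm out}$ is the part with $\mathcal E>b^2d$. The supports are disjoint, so the divergence equals
$$(1-k)\mathrm{KL}(\mu_{\rm in}\|\pi\otimes\gamma)+k\,\mathrm{KL}(\mu_{\rm out}\|\pi\otimes\gamma)$$
minus the binary entropy of $k$. That entropy is at most $k\log(e/k)\le kb+e^{-b}$. By (2) and (15), $\mathrm{KL}(\mu_{\rm out}\|\pi\otimes\gamma)\ge\frac12\mathbb E_{\mu_{\rm out}}\mathcal E-2d$. Convexity and (16) now give the first claim.

If $\mathcal E\le b^2d$, then $\|v\|$ and $\sqrt\alpha\|x-x^*\|$ are at most $2b\sqrt d$, and Lemma 2.1 gives $\|\nabla U(x)\|\le3b\sqrt d$. Thus $\|\nabla f(y)\|\le Cb\sqrt{d/\alpha}\le e^b$, and $y$ is admissible. Strong monotonicity of $I+\nabla f$ gives
$$\|x-\hat y\|\le\|x+\nabla f(x)-y\|+2a=\|\nabla U(x)-\sqrt\lambda v\|+2a\le6b\sqrt d.\qquad∎$$

Put $K=b^4$ and $\delta=\sqrt\alpha/K$. An *epoch* with input $x_0^+$ draws $v_0^+\sim\gamma$ and an independent geometric time $T$, with
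$$w_k=\mathbb P(T=k)=\delta(1-\delta)^{k-1}.$$
For $k=1,\dots,T$ it computes
$$\begin{aligned}(x_k,v_k)&=\mathrm{Reset}(x_{k-1}^+,v_{k-1}^+),&y_k&=\lambda x_k+\sqrt\lambda\,v_k,\\x_k^+&=\mathrm{Flip}_{y_k}(x_k),&v_k^+&=(\lambda x_k^+-y_k)/\sqrt\lambda .\end{aligned}$$
Let $\bar Y=y_T$, and let the *record* $\bar X$ be $x_T$ or $x_T^+$ with equal probability. The *output* of the epoch is $\bar X$ or $\mathrm{Sample}_{\bar Y}$, again with equal probability.

**Proposition 4.2.** *Suppose the input has KL divergence $H\le2bd$ from $\pi$, and let $H'$ be the divergence of the output. Then $H'\le H+\mathfrak n$, and*
$$\alpha\,W_2^2(\bar X,\pi)\le C(H-H')+CH/K+\mathfrak n .$$

*Proof.* We compare $\bar X$ with $\bar Y$ in both directions.

*Entropy.* Let $H_k=\mathrm{KL}((x_k^+,v_k^+)\|\pi\otimes\gamma)$, so that $H_0=H$. Let $E_k$ be the expectation of $\mathcal E\mathbf 1_{\{\mathcal E>b^2d\}}$ at $(x_{k-1}^+,v_{k-1}^+)$. The two changes of variables in a step carry $\pi\otimes\gamma$ to $\mathsf P$ and back. Lemma 4.1, together with Lemma 3.4 applied conditionally on $y_k$, gives
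$$H_k\le H_{k-1}-\tfrac14E_k+\mathfrak n.$$
The weights $w_k$ decrease and $w_1=\delta$, so summation by parts gives
$$\textstyle\sum_kw_kE_k\le4\delta H+\mathfrak n .\tag{17}$$
By convexity, each of the pairs $(x_T,\bar Y)$, $(x_T^+,\bar Y)$ and $(\bar X,\bar Y)$ has divergence at most $H+\mathfrak n$ from $\mathsf P$.

Let $H_{y|x}$ be the conditional divergence of $\bar Y$ given $\bar X$, and $H_{x|y}$ that of $x_T$ given $\bar Y$, both relative to $\mathsf P$. Lemma 3.2 gives
$$H'\le\tfrac12\mathrm{KL}(\bar X\|\pi)+\tfrac12\mathrm{KL}(\bar Y\|\pi^Y)+\mathfrak n.$$
The chain rule then yields
$$0\le H_{y|x}+H_{x|y}\le2(H-H')+\mathfrak n .\tag{18}$$

*Transport.* Let $W=W_2(\bar X,\pi)$ and $W_Y=W_2(\bar Y,\pi^Y)$. Both targets are $\alpha$-strongly log-concave, so $W^2$ and $W_Y^2$ are at most $2H/\alpha+\mathfrak n$.

Let $\mathcal T$ be the optimal transport map from the law of $\bar X$ to $\pi$, and let $\bar v=(\bar Y-\lambda\bar X)/\sqrt\lambda$. By Talagrand's inequality, applied given $\bar X$, there is $v'\sim\gamma$ independent of $\bar X$ with $\mathbb E\|\bar v-v'\|^2\le2H_{y|x}$. Since $\lambda\mathcal T(\bar X)+\sqrt\lambda v'$ has law $\pi^Y$,
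$$W_Y^2\le\lambda^2W^2+2|\mathcal J|+2H_{y|x},\qquad\mathcal J=\mathbb E\langle\bar X-\mathcal T(\bar X),\bar v\rangle .$$
Given $\bar Y=y$, the law of $\bar X$ is the measure $\bar\mu$ of Section 3, with $\mu$ the conditional law of $x_T$. Integrating Theorem 3.6 over an optimal coupling of $\bar Y$ and $\pi^Y$ gives
$$W^2\le W_Y^2+CH_{x|y}+\mathfrak n.$$
Combine the last two displays with (18), and use $1-\lambda^2\ge\alpha$. This gives
$$\alpha W^2\le C(H-H')+2|\mathcal J|+\mathfrak n .\tag{19}$$

*The term $\mathcal J$.* Extend $\mathcal T$ measurably to $\mathbb R^d$. Let $\mathcal T_0$ be its projection onto the ball with center $x^*$ and radius $b\sqrt{d/\alpha}$. By (15) and the bound $\mathbb E\|\bar v\|^2\le Cbd$, replacing $\mathcal T$ by $\mathcal T_0$ changes $\mathcal J$ negligibly. The function $\Xi(x,v)=\langle x-\mathcal T_0(x),v\rangle$ satisfies
$$|\Xi|\le C\alpha^{-1/2}(\mathcal E+b^2d).$$
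The pair $(\bar X,\bar v)$ equals $(x_T,v_T)$ or $(x_T^+,-v_T^+)$. Also $w_k-w_{k+1}=\delta w_k$ and $\mathbb E\,\Xi(x_0^+,v_0^+)=0$. Therefore
$$2\,\mathbb E\,\Xi(\bar X,\bar v)=\sum_kw_k\,\mathbb E\big[\Xi(x_k,v_k)-\Xi(x_{k-1}^+,v_{k-1}^+)\big]-\delta\,\mathbb E\,\Xi(x_T^+,v_T^+).$$
Each bracket vanishes unless a reset occurs. By (17), the sum is at most $C\delta H/\sqrt\alpha+\mathfrak n$ in absolute value.

For the last term, Talagrand's inequality gives $\mathbb E\|\mathbb E[v_T^+\mid x_T^+]\|^2\le2H+\mathfrak n$. Moreover $\mathbb E\|x_T^+-\mathcal T_0(x_T^+)\|^2\le2W^2+\mathfrak n$. By Cauchy–Schwarz, this term obeys the same bound as the sum.

Hence $|\mathcal J|\le C\delta H/\sqrt\alpha+\mathfrak n=CH/K+\mathfrak n$, and (19) completes the proof. ∎

Define $\mathrm{Run}$ to perform $K$ consecutive epochs and return the record of a uniformly chosen one. In Proposition 4.2 the differences $H-H'$ telescope, and $W_2^2(\cdot,\pi)$ is convex. For an input with divergence $H\le bd$, we conclude that
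$$\alpha\,W_2^2(\mathrm{Run},\pi)\le CH/K+\mathfrak n .\tag{20}$$
$\mathrm{Run}$ takes $K/\delta=b^8/\sqrt\alpha$ steps in expectation, and each step costs $O(b)$ expected queries.

### 4.2. From Wasserstein Distance to KL Divergence

For a potential of the form (1) with $\alpha=b^{-2j}$, define the algorithm $\mathcal A_j(U)$ recursively.

1. Find $x_0$ as in Lemma 2.2 and move the origin there. The translation is undone on return.
2. If $j=0$, then $\pi=\nu_0$ and $0$ is admissible. Return $\mathrm{Sample}_0$.
3. Otherwise draw $X\sim\gamma_0$ and put $\sigma^{-2}=(b^2-1)\alpha$. Repeat the following round $b$ times, with fresh $\xi\sim\gamma$, and then return $X$:
$$Z\leftarrow\mathrm{Run}(X)+\sigma\xi,\qquad X\leftarrow\mathcal A_{j-1}\Big(U+\frac{\|\cdot-Z\|^2}{2\sigma^2}\Big).$$

The potential in the recursive call has the form (1) with $b^2\alpha$ in place of $\alpha$. Its part $f$ changes only by an affine function, so (M) and (4) still hold.

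**Theorem 4.3** (Accelerated mixing from a cold start). *Let $f:\mathbb R^d\to\mathbb R$ be convex and satisfy (M). Let $\alpha>0$ and $\varepsilon\in(0,1)$, and define $\pi$, $\mathsf N$ and $b$ by (1) and (3). After the rescaling of Section 2.3, the output $X$ of $\mathcal A_J(U)$ satisfies $\mathrm{KL}(X\|\pi)\le\varepsilon$. The expected number of queries is $O(\mathsf N\,b^{16})$.*

*Proof.* *Accuracy.* Let $\varepsilon_j$ be the worst KL error of $\mathcal A_j$ over all potentials satisfying (M) and (4) with $\alpha=b^{-2j}$. Lemma 3.2 gives $\varepsilon_0\le\mathfrak n$.

Consider a round that starts with divergence $H\le bd$. By Lemma 2.3 and (20),
$$\mathrm{KL}\big(Z\,\|\,\pi*\mathcal N(0,\sigma^2I)\big)\le Cb^2H/K+\mathfrak n\le H/b+\mathfrak n .$$
The target of the recursive call is the conditional law of $x\sim\pi$ given $x+\sigma\xi=Z$. By the chain rule and data processing, the round ends with divergence at most $H/b+\varepsilon_{j-1}+\mathfrak n$.

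The first round has $H\le bd$ by (16), and this bound persists as long as $\varepsilon_{j-1}\le1$. After $b$ rounds,
$$\varepsilon_j\le b^{1-b}d+(1-1/b)^{-1}(\varepsilon_{j-1}+\mathfrak n).$$
The term $\mathfrak n$ is uniform in $j$, and $J\le b$. By induction, $\varepsilon_j\le Cb\,\mathfrak n\le\varepsilon$ for all $j\le J$.

*Cost.* There are $b^{J-j}$ calls to $\mathcal A_j$. Apart from step 1 and its recursive calls, each uses $O(b\cdot b^8b^j\cdot b)=O(b^{j+10})$ queries in expectation.

By Lemma 2.2, step 1 costs $O(b^j)$ times a logarithm. At the top level this logarithm is $O(b)$, by the definition of $b$. In a recursive call, the gradient at the current origin is $\nabla U(0)-Z/\sigma^2$. By (15) and (20), its second moment is polynomial in $b$, $d$ and $1/\alpha$. Jensen's inequality then bounds the expected logarithm by $O(b)$.

Summing over the $J+1$ levels gives $O(b^{J+11})=O(\mathsf Nb^{16})$ queries. ∎

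Outside the optimization step, the algorithm needs only $O(d)$ arithmetic operations per query.

### 4.3. Consequences of Theorem 4.3

We now return to the original scale.

**Corollary 4.4** (Smooth and composite potentials). *If $U$ is $\alpha$-strongly convex and $\beta$-smooth, and $\kappa=\beta/\alpha$, then $\tilde O(\sqrt\kappa\,d^{1/4})$ queries suffice from a cold start. Adding a convex $L$-Lipschitz term to $U$ raises this to $\tilde O(\sqrt\kappa\,d^{1/4}+L/\sqrt\alpha)$.*

*Proof.* The function $U-\frac\alpha2\|\cdot\|^2$ is convex and $\beta$-smooth. The Lipschitz term contributes $\varrho=2L$. ∎

**Corollary 4.5** (Weakly smooth potentials). *If $f$ is convex and $(p,M)$-weakly smooth with $0\le p\le1$, then*
$$\tilde O\Big(1+M^{\frac1{1+p}}\,d^{\frac p{2(1+p)}}\big/\sqrt\alpha\Big)$$
*queries suffice from a cold start.*

*Proof.* We have $M\delta^p\le M\delta_0^{p-1}\delta+M\delta_0^p$ for all $\delta\ge0$. The choice $\delta_0^{1+p}=\sqrt d/M$ gives $d^{1/4}\sqrt\beta=\varrho=M^{\frac1{1+p}}d^{\frac p{2(1+p)}}$. ∎

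## 5. Privacy Analysis

Let $S=(z_1,\dots,z_n)$ be a data set. Suppose that every loss $f(\cdot,z)$ is convex, $L$-Lipschitz and $(p,M)$-weakly smooth on $\mathbb R^d$. For $k,m>0$, the regularized exponential mechanism releases a sample from
$$\pi_S\propto\exp\Big(-\frac kn\sum_{i=1}^nf(\cdot,z_i)-\frac{km}2\|\cdot\|^2\Big).$$
Let $\delta_s(\epsilon)=\sup_A\big[\mathcal N(s,1)(A)-e^\epsilon\mathcal N(0,1)(A)\big]$ be the Gaussian privacy curve. Gopi, Lee and Liu (2022, Theorem 2.1) prove that if two $\alpha$-strongly convex potentials differ by a $G$-Lipschitz function, then the privacy curve between their Gibbs measures is at most $\delta_{G/\sqrt\alpha}$.

**Corollary 5.1.** *Let $\delta'\in(0,1)$ and $s=\frac{2L}n\sqrt{k/m}$. Run the algorithm of Theorem 4.3 on $\pi_S$ with $\varepsilon=\delta'^2$. For every $\epsilon>0$, its output is $\big(\epsilon,\ \delta_s(\epsilon)+(1+e^\epsilon)\delta'\big)$-differentially private. The expected number of passes over the data is*
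$$\tilde O\Big(1+(kM)^{\frac1{1+p}}\,d^{\frac p{2(1+p)}}\big/\sqrt{km}\Big).$$

*Proof.* The potentials of neighboring data sets are $km$-strongly convex and differ by a $(2kL/n)$-Lipschitz function. Their privacy curve is therefore at most $\delta_s$. By Pinsker's inequality, each output is within $\delta'$ of its target in total variation, which adds $(1+e^\epsilon)\delta'$. Corollary 4.5 gives the cost. ∎
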